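\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{step}{Step}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}

\title{Causal inference from later incomplete records when confounders and outcomes are missing not at random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In longitudinal studies, confounders and outcomes go missing item by item, for reasons that depend on their current and past values. We assume recorded treatments, unconfoundedness and positivity, and restrict missingness only by requiring that it not predict later measurements given the history. First, we obtain sharp bounds on the average causal effect when the observed distribution has a step density, regenerates at complete records, and favours complete records over incomplete ones. Second, if one explanation of the data has linear conditional means for bounded features, a recursion of convex sets bounds the effects under every explanation, Markov or not. For well-conditioned coefficient matrices, the bounds shrink geometrically with follow-up below an item nonresponse rate that does not depend on the number of items. For small coefficients and nonresponse rates, the recursion gives a necessary and sufficient condition for identification at all distributions with those parameters. Third, under a sparse, well-conditioned linear model, with item nonresponse rates below a constant over the sparsity and logarithmically many waves, a polynomial-time estimator attains the usual complete-data rate. It needs neither a missingness model nor complete records.

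\textit{Keywords}: Dynamic programming; Item nonresponse; Outcome-independent missingness; Partial identification; Time-varying confounder
\end{abstract}

\section{Introduction}

Causal analyses of cohort studies and health records rely on variables that are measured repeatedly and often go unrecorded. Whether an item is recorded typically depends on its value. If nothing is assumed about this dependence, only worst-case bounds are available, and their width is of the order of the nonresponse rate \citep{horowitz2000}.

\citet{yang2019}, extending \citet{ding2014}, used the order of events to do better. They assumed that missingness of the confounders is independent of the later outcome, given the treatment and confounders. The outcome then serves as a shadow variable \citep{dhault2010}. Their result requires the outcome to be always observed and to satisfy a completeness condition for the whole confounder vector.

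When outcomes can also be missing not at random, the usual approach is to exclude some current or past variables from the missingness mechanism \citep{ma2003,li2023,diaz2026,wang2026}. \citet{zuo2026} identify conditional effects in this way and show that the average effect is generally not identified in their setting. \citet{sun2023} use a longitudinal version of the assumption of \citet{yang2019}, together with fully observed outcomes and either a nonresponse instrument or a sensitivity parameter. \citet{kenward2003} study the related restriction of non-future dependence for dropout. \citet{arpino2014} narrow worst-case bounds by using other waves of a panel when the outcome is absorbing.

We ask how much the order of events gives by itself. Every confounder and outcome may be missing, in any pattern, through a mechanism that depends on everything that has happened so far. A later record carries information about an earlier missing item, but it is also selectively incomplete, so its selection bias must in turn be controlled by the records that follow it. We solve this recursive problem in three ways.

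Theorem \ref{thm:sharp} gives the sharp bounds on the average causal effect, under three conditions on the observed distribution. Theorems \ref{thm:linear} and \ref{thm:iff} describe when bounds collapse to a point, for data that admit one explanation with linear conditional means. The resulting criterion is always sufficient, and it is also necessary, in a worst-case sense, when the coefficients and nonresponse rates are small. It depends on which items go missing together. It can hold when complete records are exponentially rare, and when at most one item is missing at a time it becomes a condition on paths and cycles in a graph. None of these theorems assumes that the true process is Markov. Theorem \ref{thm:est} adds a sparse linear model and, for small item nonresponse rates, gives an estimator whose error grows only logarithmically with the number of items.

The results on point identification concern intermittent missingness. Unless some items are always recorded, point identification is in general a limit as follow-up grows, so we give bounds for every finite length of follow-up.

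\section{Setup and assumptions}

\subsection{Potential outcomes and causal effects}

A unit is followed over waves $t=0,\ldots,H$, where $1\le H\le\infty$. At wave $t$ it has items $X_t=(X_{t1},\ldots,X_{tp})$, which include confounders and outcomes, and then receives a treatment $A_t$ from a finite set. The first treatment is binary. A study with a single treatment corresponds to later treatment sets with one element. A bar denotes history, as in $\bar X_t=(X_0,\ldots,X_t)$, and histories at $t=-1$ are empty.

Let $X_t(\bar a)$ be the potential value of $X_t$ under the treatment sequence $\bar a$. It depends only on the treatments before wave $t$, and $X_t=X_t(\bar A)$. We study means of functions of $X_\ell(\bar a)$ at a finite wave $\ell\le H$, and in particular the average causal effect
\[
\tau=E[y\{X_1(1)\}-y\{X_1(0)\}]
\]
for a bounded function $y$.

\begin{assumption}\label{as:causal}
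For all $t$ and $\bar a$, $\{X_u(\bar a):u>t\}\indep A_t\mid(\bar X_t,\bar A_{t-1}=\bar a_{t-1})$, and $\pr(A_t=a_t\mid\bar X_t,\bar A_{t-1})>0$ almost surely.
\end{assumption}

Under Assumption \ref{as:causal}, the g-formula of \citet{robins1986} expresses the law of $\bar X_\ell(\bar a)$ through the laws of $X_{t+1}$ given $(\bar X_t,\bar A_t)$. We call these the transition laws.

\subsection{Missing data mechanism}

Let $R_t\in\{0,1\}^p$ indicate the recorded items. The record of wave $t$ is $O_t=(R_t,X_{t,R_t},A_t)$, and it is complete if $R_t=1_p$.

\begin{assumption}[Sequential outcome-independent missingness]\label{as:time}
For all $t<H$, $X_{t+1}\indep\bar R_t\mid(\bar X_t,\bar A_t)$.
\end{assumption}

\begin{assumption}\label{as:pos}
For all $t$, $\pr(R_0=\cdots=R_t=1_p\mid\bar X_t,\bar A_t)>0$ almost surely.
\end{assumption}

Assumption \ref{as:time} applies the missingness assumption of \citet{yang2019} at each wave. The pair $(R_t,A_t)$ may depend arbitrarily on $(\bar X_t,\bar R_{t-1},\bar A_{t-1})$, including the missing values. The assumption is weaker than that of \citet{sun2023}, because earlier missingness may affect later missingness and later treatments. It rules out an effect of the act of recording on later items, other than through treatment.

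A law for all the variables is \emph{compatible} if it satisfies Assumptions \ref{as:causal}--\ref{as:pos} and produces the observed distribution of the records. The true law is assumed to be compatible. The \emph{identified set} of a parameter is the set of its values under compatible laws.

\section{Nonparametric identification}

\subsection{Identification strategy}

The following fact lets us carry restrictions from complete histories to incomplete ones.

\begin{lemma}\label{lem:transfer}
Under Assumptions \ref{as:time} and \ref{as:pos}, the law of $X_{t+1}$ given $\bar O_t$ equals the transition law on the event $\{R_0=\cdots=R_t=1_p\}$. Any measurable property of $(\bar X_t,\bar A_t)$ that holds almost surely on this event holds almost surely.
\end{lemma}

\begin{proof}
On this event $\bar O_t$ reveals $(\bar X_t,\bar A_t)$, so the first claim is Assumption \ref{as:time}. By Assumption \ref{as:pos}, any set of histories with positive probability meets the event with positive probability.
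\end{proof}

Suppose that we know which distributions are possible for the items missing at wave $t+1$. This restricts the law of $X_{t+1}$ given any observed history, and by Lemma \ref{lem:transfer} it restricts all transition laws. A distribution for the items missing at wave $t$ is then possible only if some permitted transition laws carry it to a permitted law for $X_{t+1}$. We iterate this argument backwards.

\subsection{Recursive representation}

Partition the range of each item into finitely many intervals. Let $S_t$ be the vector of intervals containing $X_t$, and let $U_{tj}\in[0,1)$ be the relative position of $X_{tj}$ in its interval. Items that are never missing may be discrete, in which case they have no position. In this subsection and the next, $y$ is a function of $S_1$.

The \emph{coarse record} $c=(r,s_r,a)$ is the record without its positions. We write $a(c)$ for its treatment, and $s\sim c$ if the value $s$ agrees with its recorded part. The \emph{run} $o$ at wave $t$ consists of $t$ and the coarse records from the last complete one onwards, or all of them if none is complete. Let $oc$ be the run after a further record $c$. Let $[s,a]$ be the run consisting of one complete record, with the wave understood.

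\begin{assumption}\label{as:obs}
(i) Given all coarse records, the recorded positions are independent and uniform. (ii) Given the earlier coarse records, the next one has a law $\pi(c\mid o)$ that depends only on the run. (iii) If $\pi(c\mid o)>0$ and $s\sim c$, then $\pi\{(1_p,s,a)\mid o\}>0$ for every treatment $a$.
\end{assumption}

Assumption \ref{as:obs} concerns the observed distribution only. Part (i) says that it has a step density. Part (ii) says that it regenerates at complete records, as it does if $(S_t,R_t,A_t)$ is a Markov chain. A compatible law need not have a step density or be Markov. We consider only runs and records of positive probability.

For finite $H$, we define a set $\cP(o)$ of distributions for the current $S_t$ and a set $\cD(o)$ of distributions for $S_{t+1}$. Every $b\in\cP(o)$ is required to be supported on the values that agree with the last record of $o$. At wave $H$ there is no other requirement. At earlier waves, with $a$ the last treatment in $o$, let
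\begin{equation}\label{eq:rec}
\cD(o)=\sum_c\pi(c\mid o)\,\cP(oc),\qquad
\cP(o)=\Big\{b:\ \cD(o)\cap\sum_s b(s)\,\cD([s,a])\neq\emptyset\Big\}.
\end{equation}
Sums of sets are Minkowski sums. These sets are polytopes. Indeed, $\cP(o)$ is the projection onto $b$ of the constraints $n_s\in b(s)\cD([s,a])$ and $\sum_sn_s\in\cD(o)$, which are linear in $b$ and the vectors $n_s$.

Write $\pi(c)$ for the law of the coarse record at wave $0$, and $k(y)=\sum_sk(s)y(s)$. Consider
\begin{equation}\label{eq:obj}
\sum_c\pi(c)\sum_{s\sim c}b_c(s)\{k_{c,s,1}(y)-k_{c,s,0}(y)\},
\end{equation}
where each $b_c$ is a distribution on $\{s:s\sim c\}$ and
\begin{equation}\label{eq:con}
k_{c,s,a}\in\cD([s,a])\quad(a=0,1),\qquad \sum_sb_c(s)k_{c,s,a(c)}\in\cD(c).
\end{equation}
In the variables $b_c(s)$ and $b_c(s)k_{c,s,a}$, optimizing \eqref{eq:obj} subject to \eqref{eq:con} is a linear program, whose size can grow rapidly with $H$. Let $\mathcal I$ be the closed interval of feasible values of \eqref{eq:obj}.

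\subsection{Sharp bounds on the average causal effect}

The recursion appears to discard part of Assumption \ref{as:time}. It lets each run choose its own transition laws, whereas units with the same items and treatments must share one transition law whatever their missingness. We show that nothing is lost if complete records are common enough.

\begin{assumption}\label{as:dom}
For every nonempty run $o$ and every $s$ that agrees with a possible next record,
\[
\sum_{c\ \mathrm{incomplete}:\ s\sim c}\pi(c\mid o)<\sum_a\pi\{(1_p,s,a)\mid o\}.
\]
\end{assumption}

\begin{theorem}\label{thm:sharp}
Let $H<\infty$. Under Assumptions \ref{as:causal}--\ref{as:obs}, the identified set of $\tau$ is contained in $\mathcal I$. If Assumption \ref{as:dom} also holds, its closure equals $\mathcal I$.
\end{theorem}

The proof uses the following notion, adapted from the theory of repeated games \citep{abreu1990}. Here $H$ may be infinite.

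\begin{definition}\label{def:self}
Consider nonempty sets $\cD'(o)$ of distributions, indexed by the nonempty runs before wave $H$. They are self-generating if every $d\in\cD'(o)$ can be written as $d=\sum_c\pi(c\mid o)b_c$, with $b_c$ a distribution on $\{s:s\sim c\}$, so that the following holds. For each incomplete $c$ before wave $H$, there are $k_{c,s}\in\cD'([s,a(c)])$ with
\[
d_c=\sum_sb_c(s)k_{c,s}\in\cD'(oc).
\]
\end{definition}

\begin{lemma}\label{lem:real}
Let $H\le\infty$ and let Assumption \ref{as:obs} hold. Suppose that the sets $\cD'(o)$ are self-generating and that
\begin{equation}\label{eq:half}
d(s)<2\sum_a\pi\{(1_p,s,a)\mid o\}\quad\text{whenever } d\in\cD'(o),\ d(s)>0.
\end{equation}
If $(b,k)$ satisfies \eqref{eq:con} with $\cD'$ in place of $\cD$, then \eqref{eq:obj} lies in the closure of the identified set of $\tau$.
\end{lemma}

We prove Lemma \ref{lem:real} in the Supplementary Material. The construction stores information about the run in the positions $U_{tj}$. The transition law can read this information, while the recorded positions remain exactly uniform.

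\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Fix a compatible law, and let $o_t$ be the run at wave $t$. We show by backward induction that the law of $S_t$ given $\bar O_t$ lies in $\cP(o_t)$ almost surely. This is immediate for $t=H$. Suppose that it holds at $t+1$.

By Assumption \ref{as:obs}, the next coarse record has law $\pi(\cdot\mid o_t)$ given $\bar O_t$. Averaging over the next record and using convexity, the law of $S_{t+1}$ given $\bar O_t$ lies in $\cD(o_t)$. By Lemma \ref{lem:transfer}, the law of $S_{t+1}$ given $(\bar X_t,\bar A_t)$ lies in $\cD([S_t,A_t])$ almost surely. Let $k_s\in\cD([s,A_t])$ be its average given $(\bar O_t,S_t=s)$, and let $b$ be the law of $S_t$ given $\bar O_t$. By Assumption \ref{as:time}, $\sum_sb(s)k_s$ is the law of $S_{t+1}$ given $\bar O_t$. Hence $b\in\cP(o_t)$, which completes the induction.

Now let $b_c$ be the law of $S_0$ given the coarse record $c$. Let $k_{c,s,a}$ be the law of $S_1$ given $(X_0,A_0=a)$, averaged over $X_0$ given $(c,S_0=s)$. By the preceding paragraph and the positivity in Assumption \ref{as:causal}, these satisfy \eqref{eq:con}. By the g-formula, \eqref{eq:obj} equals $\tau$.

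For the converse, the sets $\cD(o)$ are nonempty because a compatible law exists, and they are self-generating by \eqref{eq:rec}. Every $d\in\cD(o)$ satisfies $d(s)\le\sum_{c:s\sim c}\pi(c\mid o)$, so Assumption \ref{as:dom} implies \eqref{eq:half}. The result follows from Lemma \ref{lem:real}.
\end{proof}

\begin{remark}
If $H=1$ and wave $1$ is always complete, each $\cD(c)$ is a single point, and \eqref{eq:con} is the discrete integral equation of \citet{yang2019}. For discrete items that can be missing, appending independent uniform positions shows that $\mathcal I$ remains a valid bound. We do not claim that it is then sharp.
\end{remark}

\subsection{Linear conditional means and point identification}

We now drop Assumptions \ref{as:obs} and \ref{as:dom}. Let $Z_t=z(X_t)\in[-1,1]^D$ be a vector of features. Let $M_t\subseteq\{1,\ldots,D\}$ be a function of $O_t$ such that $O_t$ determines the features outside $M_t$. The simplest case has one feature per item, with $M_t$ the set of missing items. Let $\mathbb B$ be a set of $D\times D$ matrices, and let $\cQ$ be a set of distributions $q=(q_M)$ on subsets of $\{1,\ldots,D\}$.

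\begin{assumption}\label{as:lin}
(i) The law of $M_t$ given $\bar O_{t-1}$ lies in $\cQ$ for all $t$. (ii) Under at least one compatible law,
\begin{equation}\label{eq:lin}
E(Z_{t+1}\mid\bar X_t,\bar A_t)=B_tZ_t+g_t\qquad(0\le t<H),
\end{equation}
where $B_t\in\mathbb B$ and $g_t$ are functions of $\bar A_t$.
\end{assumption}

This is again a property of the observed distribution, since we do not assume that the true law satisfies \eqref{eq:lin}. The coefficients may vary with time and treatment. Every finite-state process that is Markov given the treatments satisfies \eqref{eq:lin} with the state indicators as features.

For a closed, convex and symmetric set $\cN\subseteq\mathbb R^D$, define
\begin{align*}
\cV_M(\cN)&=\overline{\mathrm{conv}}\,\{v\in[-2,2]^D:\ v_j=0\ (j\notin M),\ Bv\in2\cN\text{ for some }B\in\mathbb B\},\\
\Phi(\cN)&=\overline{\mathrm{conv}}\ \bigcup_{q\in\cQ}\ \sum_Mq_M\cV_M(\cN),
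\end{align*}
where $\overline{\mathrm{conv}}$ is the closed convex hull. Put $\cN_0=\mathbb R^D$ and $\cN_{m+1}=\Phi(\cN_m)$. Because $\Phi$ is monotone, $\cN_1,\cN_2,\ldots$ are decreasing compact, convex and symmetric sets. Let $\cN_\infty$ be their intersection.

\begin{theorem}\label{thm:linear}
Let Assumptions \ref{as:causal}--\ref{as:pos} and \ref{as:lin} hold. Let $E$ refer to the law in \eqref{eq:lin} and $E'$ to any compatible law. Define
\[
\Delta_{-1}=E'(Z_0)-E(Z_0),\qquad \Delta_t=E'(Z_{t+1}\mid\bar X_t,\bar A_t)-B_tZ_t-g_t .
\]
Then $\Delta_t\in\cN_{H-t}$ almost surely for $-1\le t<H$, and
\begin{equation}\label{eq:eff}
E'[z\{X_\ell(\bar a)\}]-E[z\{X_\ell(\bar a)\}]\in\sum_{t=-1}^{\ell-1}B_{\ell-1}\cdots B_{t+1}\,\cN_{H-t},
\end{equation}
with the matrices evaluated at $\bar a$ and an empty product equal to the identity. In particular, if $H=\infty$ and $\cN_\infty=\{0\}$, all average causal effects on the features are identified.
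\end{theorem}

\begin{proof}
Define
\[
\beta_t=E'(Z_t\mid\bar O_t)-E(Z_t\mid\bar O_t),\qquad
\gamma_t=E'(Z_{t+1}\mid\bar O_t)-E(Z_{t+1}\mid\bar O_t).
\]
Then $\beta_t\in[-2,2]^D$ vanishes outside $M_t$. The two laws agree on the records and satisfy Assumption \ref{as:time}, so for $t\geq0$,
\begin{equation}\label{eq:two}
\gamma_{t-1}=E(\beta_t\mid\bar O_{t-1}),\qquad \gamma_t=B_t\beta_t+E'(\Delta_t\mid\bar O_t),
\end{equation}
where the second identity requires $t<H$.

Let $H$ be finite. The first identity gives $\gamma_{H-1}\in\cN_1$. Suppose that $\gamma_t\in\cN_{H-t}$ almost surely, with $t\ge0$. On complete histories $\Delta_t=\gamma_t$, so Lemma \ref{lem:transfer} gives $\Delta_t\in\cN_{H-t}$ almost surely. By convexity, symmetry and the second identity in \eqref{eq:two}, $B_t\beta_t\in2\cN_{H-t}$. Thus $\beta_t\in\cV_{M_t}(\cN_{H-t})$, and the first identity gives $\gamma_{t-1}\in\cN_{H-t+1}$. The induction ends with $\gamma_{-1}=\Delta_{-1}$. For $H=\infty$, apply this to every finite horizon.

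By the g-formula, the mean of $z\{X_{t+1}(\bar a)\}$ under $E'$ is $B_t$ times the mean of $z\{X_t(\bar a)\}$, plus $g_t$, plus an average of $\Delta_t$. The positivity in Assumption \ref{as:causal} ensures that this average lies in $\cN_{H-t}$. Under $E$ the same recursion holds without $\Delta_t$. Subtracting and iterating gives \eqref{eq:eff}.
\end{proof}

The following consequence involves only the nonresponse rates of single features.

\begin{corollary}\label{cor:dim}
Suppose that $\sum_{M\ni j}q_M\le q_*$ for all $j$ and $q\in\cQ$. Let $B$ range over $\mathbb B$, and let $v$ range over vectors supported on a set $M$ that has positive probability under some $q\in\cQ$. Let $\sigma>0$.

(a) If $\|Bv\|_\infty\ge\sigma\|v\|_\infty$, then $\|w\|_\infty\le2q_*(2q_*/\sigma)^{m-1}$ for all $w\in\cN_m$, $m\geq1$.

(b) If $\|Bv\|_2\ge\sigma\|v\|_2$, then $\|w\|_2\le2q_*D^{1/2}(2q_*^{1/2}/\sigma)^{m-1}$ for all $w\in\cN_m$, $m\geq1$.

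Hence $\cN_\infty=\{0\}$ if $q_*<\sigma/2$ in case (a), or $q_*<\sigma^2/4$ in case (b).
\end{corollary}

\begin{proof}
Let $w=\sum_Mq_Mv_M$ with $v_M$ supported on $M$. Then $\|w\|_\infty\le q_*\max_M\|v_M\|_\infty$, so $\cN_1\subseteq[-2q_*,2q_*]^D$. The Cauchy--Schwarz inequality gives $w_j^2\le q_*\sum_Mq_Mv_{Mj}^2$, so $\|w\|_2\le q_*^{1/2}\max_M\|v_M\|_2$. The maxima are over $M$ with $q_M>0$. For these $M$, if $\cN_m$ has radius $u$ in the relevant norm, then $\cV_M(\cN_m)$ has radius at most $2u/\sigma$. Induction completes the proof.
\end{proof}

Condition (a) holds if $|B_{jj}|-\sum_{k\ne j}|B_{jk}|\ge\sigma$ for every $j$. With $\sigma=0.6$ and $q_*=0.1$, each further wave divides the bound by three, however many items there are and however their missingness indicators are related.

\subsection{A necessary and sufficient condition}

The sets $\cN_m$ cannot be improved by more than a constant factor when the coefficients and nonresponse rates are small. Take one feature per item, $Z_{tj}=z_j(X_{tj})$, and let $M_t$ be the set of missing items. Let $\mathbb B=\{B\}$, $\cQ=\{q\}$ and $q_+=1-q_\emptyset$. Let $\tau_j$ be the average causal effect of $A_0$ on $Z_{1j}$, and let $u_j=\max\{w_j:w\in\cN_H\}$.

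\begin{theorem}\label{thm:iff}
Let $H\le\infty$, and consider the observed distributions that satisfy Assumption \ref{as:lin} with this $B$ and $q$.

(a) For each of them, the identified set of $\tau_j$ has diameter at most $4u_j$.

(b) If $\epsilon=(1-2q_+-\sum_{k,l}|B_{kl}|)/(4p)>0$, then for one of them the diameter is at least $\epsilon u_j$.

Thus, when $\epsilon>0$, $\tau_j$ is identified at all these distributions if and only if $u_j=0$.
\end{theorem}

\begin{proof}
For (a), the effect under any compatible law is the $j$th coordinate of
\[
g_0(1)-g_0(0)+E'\{\Delta_0(X_0,1)-\Delta_0(X_0,0)\},
\]
and $\Delta_0\in\cN_H$ by Theorem \ref{thm:linear}.

For (b), let $Z_t=S_t\in\{-1,1\}^p$, with independent uniform positions and independent fair binary treatments. Write $f_\mu(s)=2^{-p}(1+s^\T\mu)$, which has mean $\mu$ and is affine in $\mu$. Put $S_{-1}=0$ and draw $S_t$ from $f_{BS_{t-1}}$. Given $X_t$ and the past, let $M_t=M\ne\emptyset$ with probability $q_M/(1+S_t^\T BS_{t-1})$. These probabilities sum to less than $1/2$. Given the past, $(M_t,S_t)=(M,s)$ has probability $q_M2^{-p}$ for $M\ne\emptyset$. Hence $M_t$ has law $q$, and missing signs are uniform given the records.

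Let $m_o$ be the last recorded sign vector of the run $o$, with zeros for the missing items. Summed over treatments, $\pi(\cdot\mid o)$ gives mass $f_{Bm_o}(s)-q_+2^{-p}$ to the complete value $s$, and mass $q_M2^{|M|-p}$ to each incomplete value with pattern $M$. Assumptions \ref{as:obs} and \ref{as:lin} therefore hold. For a run at wave $t$, let
\[
\cD'(o)=\{f_{Bm_o+\epsilon w}:\ w\in\cN_{H-t}\}.
\]
Since $|s^\T w|\le2p$, these are distributions, and the choice of $\epsilon$ gives \eqref{eq:half}.

Each $w\in\cN_{H-t}$ equals $\sum_Mq_Mv_M$, where $v_M\in[-2,2]^p$ is supported on $M$ and $Bv_M/2\in\cN_{H-t-1}$. For finite $H$ this is the definition of $\Phi$, and for $H=\infty$ it follows by compactness. For an incomplete $c$ with pattern $M$, take
\[
b_c(s)=2^{-|M|}(1+\epsilon s^\T v_M)\quad(s\sim c),\qquad k_{c,s}=f_{Bs-\epsilon Bv_M/2}.
\]
Then $\sum_c\pi(c\mid o)b_c=f_{Bm_o+\epsilon w}$. Also $b_c$ has mean $m_{oc}+\epsilon v_M$, so $d_c=f_{Bm_{oc}+\epsilon Bv_M/2}\in\cD'(oc)$. The sets are therefore self-generating.

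In \eqref{eq:con}, take $b_c$ uniform and $k_{c,s,a}=f_{Bs}$, except that $k_{c,s,1}=f_{Bs+\epsilon w}$ for complete $c$, where $w\in\cN_H$. Then \eqref{eq:obj} equals $(1-q_+)\epsilon w_j$. Apply Lemma \ref{lem:real} with $w_j=\pm u_j$, and use $q_+<1/2$.
\end{proof}

The criterion is explicit when items go missing one at a time. Draw an edge $j\to k$ if $B_{kj}\ne0$, allowing loops.

\begin{corollary}\label{cor:cycle}
In the setting of Theorem \ref{thm:iff}, let $H=\infty$. Suppose that at most one item is missing at each wave, item $k$ with probability $q_k$. Then $u_j=0$ if and only if a directed path, possibly of length zero, leads from $j$ to an item with $q_k=0$, or to a directed cycle on which
\[
\prod_{\text{edges }k\to l}|B_{lk}|>\prod_{\text{vertices }k}2q_k .
\]
\end{corollary}

\begin{proof}
Each $\cN_m$, $m\ge1$, is a box. Its half-widths satisfy $u_j^{(1)}=2q_j$ and
\[
u_j^{(m+1)}=2q_j\min\Big\{1,\ \min_{k:j\to k}u_k^{(m)}/|B_{kj}|\Big\}.
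\]
Hence $u_j$ is the infimum of $2q_{j}\prod_{i=1}^{l}(2q_{j_i}/|B_{j_ij_{i-1}}|)$ over walks $j=j_0\to\cdots\to j_l$. The infimum is zero if a walk can reach an item with $q_k=0$ or repeat a cycle of the stated kind. Otherwise, deleting cycles from a walk does not increase its value, and the finitely many paths have positive values.
\end{proof}

\begin{example}
Let $p=2$, $B_{21}=0.1$, $B_{22}=0.3$ and $B_{11}=B_{12}=0$, and let each item be missing with probability $0.1$. If the items are never missing together, Corollary \ref{cor:cycle} shows that $\tau_1$ and $\tau_2$ are identified for $H=\infty$, although $B$ is singular. If they are always missing together, $\cN_\infty$ contains a nonzero multiple of the null vector $(3,-1)^\T$, and neither effect is identified at the distribution of Theorem \ref{thm:iff}(b). So the dynamics and the item nonresponse rates do not by themselves determine identification.
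\end{example}

\section{Estimation of average causal effects}

\subsection{A sparse linear model}

Corollary \ref{cor:dim} relies on complete histories, which a sample is unlikely to contain when $p$ is large. We now assume that the true law has sparse linear conditional means, and we no longer need Assumption \ref{as:pos}. We observe $n$ independent units, with $H$ finite. Let $\|B\|$ be the largest absolute row sum of $B$. Fix constants $0<\sigma,\kappa\le1\le L$ and an integer $s_0\ge1$.

\begin{assumption}\label{as:sparse}
Treatments are binary and $X_t\in[-1,1]^p$ with $p\ge2$. The first item equals $1$ and is always recorded. Moreover:

(i) $E(X_{t+1}\mid\bar X_t,\bar A_t)=B^{(A_t)}X_t$ for all $t<H$;

(ii) for $a=0,1$, each row of $B^{(a)}$ has at most $s_0$ nonzero entries, $\|B^{(a)}\|\le L$ and $\|(B^{(a)})^{-1}\|\le1/\sigma$;

(iii) for $a=0,1$, the eigenvalues of $\Sigma_a=E\{1(A_0=a)X_0X_0^\T\}$ are at least $\kappa$;

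(iv) $\pr(R_{tj}=0\mid\bar O_{t-1})\le q_*$ for all $t$ and $j$, where
\[
q_*\le\min\{\sigma^2/16,\ \sigma/(16G)\},\qquad G=16(1+L)s_0/\kappa .
\]
\end{assumption}

The bound in (iv) is conservative, but it does not involve $p$. For large $p$ it allows every record to be incomplete.

\subsection{Backward imputation estimator}

Let $\check X_t$ be $X_t$ with zeros in place of the missing items, and let $\Lambda_t=\mathrm{diag}(1_p-R_t)$. Given invertible matrices $C_0$ and $C_1$, impute backwards by
\begin{equation}\label{eq:imp}
\tilde X_H=\check X_H,\qquad \tilde X_t=\check X_t+\Lambda_tC_{A_t}^{-1}\tilde X_{t+1}.
\end{equation}
Linear increments methods impute from the past \citep{diggle2007}, and are in general biased if missingness depends on the current innovation. When $C_a=B^{(a)}$, the error in \eqref{eq:imp} consists of later innovations, which have conditional mean zero by Assumption \ref{as:time}, and a small term from the last wave.

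We alternate \eqref{eq:imp} with the Dantzig selector \citep{candes2007}, allowing for error in the design matrix as in \citet{rosenbaum2010}. Fix $0<\alpha<1$. For stages $i=0,\ldots,I$, put
\[
e_i=\sigma2^{-i-1},\quad \delta_i=e_i/G,\quad N_i=\lceil8\log(2^{I-i+3}p^2/\alpha)\rceil,\quad m_i=\lceil64(L+4)^2/\delta_i^2\rceil .
\]
Let $I$ be the largest integer not exceeding $H$ for which $\sum_{i\le I}N_im_i\le n$. Stage $i$ applies the following steps to $N_im_i$ new units.

\begin{step}
If $i=0$, set $\tilde X_t=\check X_t$. Otherwise apply \eqref{eq:imp} with the matrices from stage $i-1$.
\end{step}

\begin{step}
Split the units into $N_i$ groups of size $m_i$. For $a,t\in\{0,1\}$, let $\hat\Gamma_{at}$ be the entrywise median of the group averages of $1(A_0=a)\check X_0\tilde X_t^\T$.
\end{step}

\begin{step}
Let the $j$th row of the new $C_a$ minimize $\|\theta\|_1$ subject to $\|\hat\gamma_{aj}-\hat\Gamma_{a0}\theta\|_\infty\le(1+L)\delta_i$, where $\hat\gamma_{aj}$ is the $j$th column of $\hat\Gamma_{a1}$.
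\end{step}

After stage $I$, let $\hat\mu_0^\T$ be the first row of $\hat\Gamma_{00}+\hat\Gamma_{10}$, and estimate $E\{X_\ell(\bar a)\}$ by $\hat\mu_\ell(\bar a)=C_{a_{\ell-1}}\cdots C_{a_0}\hat\mu_0$. Return zero if any step is undefined. The procedure uses the constants $(s_0,L,\sigma,\kappa)$ and runs in polynomial time, requiring only matrix operations and $O(p\log n)$ linear programs.

\begin{theorem}\label{thm:est}
Let Assumptions \ref{as:causal}, \ref{as:time} and \ref{as:sparse} hold. There is a constant $K$, depending only on $(L,\sigma,\kappa)$, such that if $n\ge Ks_0^2\log(p/\alpha)$, then with probability at least $1-\alpha$,
\[
\big\|\hat\mu_\ell(\bar a)-E\{X_\ell(\bar a)\}\big\|_\infty\le(\ell+1)L^\ell\left[Ks_0\left\{\frac{\log(p/\alpha)}{n}\right\}^{1/2}+2^{-H}\right]
\]
for all $\ell\le H$ and all $\bar a$.
\end{theorem}

The proof is in the Supplementary Material. For fixed $\ell$ and $H\ge(\log_2n)/2$, the rate is $s_0(\log p/n)^{1/2}$. This is the usual $\ell_1$ rate for sparse regression with no missing values \citep{bickel2009}. \citet{loh2012} obtain such rates when entries are missing completely at random. Theorem \ref{thm:est} holds uniformly over all mechanisms satisfying Assumptions \ref{as:time} and \ref{as:sparse}(iv), including those in which each item censors itself.

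\appendix
\section*{Supplementary material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:real}}

For each pair $(o,d)$ with $d\in\cD'(o)$, fix a representation as in Definition \ref{def:self}. For $d(s)>0$, put
\[
\rho_{o,d}(c\mid s)=\pi(c\mid o)b_c(s)/d(s).
\]
This is a distribution on the records that agree with $s$. By \eqref{eq:half}, it gives the complete records more than half of its mass.

\emph{The coarse process.} We construct $(S_t,V_t,R_t,A_t)$, where $V_t\in[0,1)$ is an auxiliary variable. To each history $(\bar S_t,\bar V_t,\bar A_t)$ with $t<H$ we attach a \emph{first pair} $([S_t,A_t],k)$, with $k\in\cD'([S_t,A_t])$, and possibly a \emph{second pair} $(o,d)$, with $d\in\cD'(o)$. Neither pair depends on $\bar R_t$. A unit's \emph{own pair} is the first if its record at wave $t$ is complete, and the second otherwise.

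To generate wave $t+1$, draw $S_{t+1}=s$ from $k$. Let $\rho_1$ and $\rho_2$ be the distributions $\rho(\cdot\mid s)$ of the two pairs, and let $\lambda>1/2$ be the $\rho_1$-probability of a complete record. For incomplete $c$, choose intervals $J_{2c}$ of length $\rho_2(c)/\lambda$. When $\rho_1(c)>0$, also choose an interval $J_{1c}$ of positive length. All these intervals can be placed disjointly in $[0,1)$, because the lengths of the $J_{2c}$ sum to less than one. If there is no second pair, omit everything with subscript $2$.

Draw $c_1$ from $\rho_1$. Draw $V_{t+1}$ uniformly from $[0,1)$ if $c_1$ is complete, and uniformly from $J_{1c_1}$ otherwise. Set $c_2=c$ if $V_{t+1}\in J_{2c}$. If $V_{t+1}$ lies in no $J_{2c}$, draw $c_2$ from $\rho_2$ conditional on being complete. The event $V_{t+1}\in J_{2c}$ has probability $\rho_2(c)$, so $c_2$ has law $\rho_2$. The unit's coarse record is $c_1$ if its own pair is the first, and $c_2$ otherwise.

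We update the pairs as follows. Suppose that $V_{t+1}\in J_{ic}$ and $A_{t+1}=a(c)$, and let $o_i$ be the run of the $i$th pair. The new pairs are $([s,a(c)],k_{c,s})$ and $(o_ic,d_c)$, taken from the representation of the $i$th pair. Here $b_c(s)>0$, so $d_c$ is positive wherever $k_{c,s}$ is, and the next $\rho_2$ is well defined. In all other cases there is no second pair, and $k$ is a fixed element of $\cD'([s,A_{t+1}])$. By induction, a unit with an incomplete record always has a second pair, and the run in that pair is its actual run.

Wave $0$ is generated in the same way from the single pair $(\emptyset,\sum_c\pi(c)b_c)$, using the representation supplied by \eqref{eq:con}. Here we need only $\lambda>0$, and we give the intervals $J_{1c}$ total length at most $\eta$. If $V_0\in J_{1c}$, then under treatment $a$ the first pair uses $k_{c,S_0,a}$. If $V_0$ lies in none of the intervals, it uses the average of $k_{c,S_0,a}$ over the two complete records with value $S_0$, weighted by $\pi(c)$. This average lies in $\cD'([S_0,a])$ if that set is convex. Otherwise, we split the remainder of $[0,1)$ in proportion to the two weights and use one of the two distributions on each part, which has the same average effect.

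\emph{The positions.} We hide $V_t$ using additive secret sharing and a one-time pad \citep{shannon1949}. Identify each position with a point $(K_{tj},W_{tj})\in[0,1)^2$ through a measure-preserving bijection, up to null sets. Draw the $K_{tj}$ uniformly and independently of each other and of the coarse process. Draw the $W_{tj}$ uniformly subject to
\begin{equation}\label{eq:pad}
\sum_jW_{tj}=V_t+\sum_jK_{t-1,j}\pmod 1,
\end{equation}
where $K_{-1,j}=0$ and the sums run over the items that have positions.

\emph{Assumptions \ref{as:causal}--\ref{as:pos}.} By \eqref{eq:pad}, $\bar V_t$ is a function of $\bar X_t$. The law of $X_{t+1}$ given the whole past depends only on the pairs and the $K_{tj}$, and hence only on $(\bar X_t,\bar A_t)$. This proves Assumption \ref{as:time}.

After a complete record, and at wave $0$, a complete record with any given treatment has positive probability whatever the new items are. This follows from Assumption \ref{as:obs}(iii) and the uniform component of $V_{t+1}$. By induction, every set of histories $(\bar X_t,\bar A_t)$ with positive probability also has positive probability jointly with complete records. This gives Assumption \ref{as:pos} and the positivity in Assumption \ref{as:causal}. Generating the potential outcomes from the transition laws, with errors independent of those used for $(R_t,A_t)$, gives the rest of Assumption \ref{as:causal}.

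\emph{The observed distribution.} Let $\mathcal G_t$ be generated by all variables up to and including the last complete record, together with the records since then. It contains $\bar O_t$. We claim that $\mathcal G_t$ determines the unit's own pair $(o,d)$, and that $S_{t+1}$ has law $d$ given $\mathcal G_t$. This holds for $t=-1$ and after a complete record.

Suppose that it holds at $t$. Given the whole past and $S_{t+1}$, the next coarse record has law $\rho_{o,d}(\cdot\mid S_{t+1})$. Given $\mathcal G_t$, it therefore has law $\pi(\cdot\mid o)$, and $S_{t+1}$ has law $b_c$ given that the record is $c$.

If $c$ is incomplete, at least one $W_{t+1,j}$ is missing. The recorded positions are then independent uniforms, independent of the past and of $(S_{t+1},c)$. Thus $S_{t+1}$ still has law $b_c$ given $\mathcal G_{t+1}$, and $S_{t+2}$ has law $\sum_sb_c(s)k_{c,s}=d_c$. This proves the claim.

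If $c$ is complete, its positions are independent uniforms provided that the right-hand side of \eqref{eq:pad} at wave $t+1$ is uniform given $(\mathcal G_t,c)$. If $t=-1$ or the record at $t$ was complete, $V_{t+1}$ is uniform given the past and $c$. Otherwise some $K_{tj}$ is missing, so $\sum_jK_{tj}$ is uniform modulo one and independent of $(\mathcal G_t,c,V_{t+1})$. In all cases the next record has the required law given $\bar O_t$, and the constructed law is compatible.

\emph{The causal effect.} Apply the g-formula at wave $0$. Units with an incomplete first record contribute exactly their terms in \eqref{eq:obj}. Units with a complete first record do so too, except on the event that $V_0$ falls in some $J_{1c}$, which has conditional probability at most $\eta$. Hence $\tau$ differs from \eqref{eq:obj} by at most $4\eta\max|y|$. Letting $\eta\to0$ completes the proof.

\subsection{Proof of Theorem \ref{thm:est}}

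Let $\Gamma_{at}=E\{1(A_0=a)\check X_0X_t^\T\}$. Call stage $i$ successful if every entry of $\hat\Gamma_{at}-\Gamma_{at}$, for $a,t\in\{0,1\}$, is at most $\delta_i$ in absolute value.

\emph{A successful stage gives $\|C_a-B^{(a)}\|\le e_i$ and $\|C_a\|\le L$.} Let $\theta$ be the $j$th row of $B^{(a)}$, written as a column. By Assumptions \ref{as:time} and \ref{as:sparse}(i), the $j$th column of $\Gamma_{a1}$ is $\Gamma_{a0}\theta$. Thus $\theta$ is feasible in Step 3, and the solution satisfies $\|\hat\theta\|_1\le\|\theta\|_1\le L$. For $v=\hat\theta-\theta$, sparsity and feasibility give
\[
\|v\|_1\le2s_0^{1/2}\|v\|_2,\qquad \|\Gamma_{a0}v\|_\infty\le2(1+L)\delta_i .
\]
The entries of $\Sigma_a-\Gamma_{a0}$ are at most $q_*\le\kappa/(8s_0)$ in absolute value. Therefore
\[
\frac{\kappa}{4s_0}\|v\|_1^2\le v^\T\Sigma_av\le2(1+L)\delta_i\|v\|_1+\frac{\kappa}{8s_0}\|v\|_1^2,
\]
so $\|v\|_1\le G\delta_i=e_i$.

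\emph{The imputation error.} Let $i\ge1$, and condition on the earlier stages, assumed successful. Then $\|C_a-B^{(a)}\|\le e_{i-1}\le\sigma/2$, so $\|C_a^{-1}\|\le2/\sigma$. From \eqref{eq:imp},
\[
\tilde X_t-X_t=\Lambda_tC_{A_t}^{-1}\{(\tilde X_{t+1}-X_{t+1})+(X_{t+1}-C_{A_t}X_t)\}.
\]
Put $F_{t,u}=\Lambda_tC_{A_t}^{-1}\cdots\Lambda_uC_{A_u}^{-1}$, with $F_{t,t-1}$ the identity. Iterating gives
\begin{equation}\label{eq:unroll}
\tilde X_t-X_t=\sum_{u=t}^{H-1}F_{t,u}(X_{u+1}-C_{A_u}X_u)-F_{t,H-1}\Lambda_HX_H .
\end{equation}
For a row vector $w$ determined by $\bar O_{u-1}$, Assumption \ref{as:sparse}(iv) gives
\[
E(\|w\Lambda_u\|_1\mid\bar O_{u-1})\le q_*\|w\|_1,\qquad
E(\|w\Lambda_u\|_1^2\mid\bar O_{u-1})\le q_*\|w\|_1^2 .
\]
Let $r=2q_*/\sigma\le1/(8G)$, and note that $4q_*/\sigma^2\le1/4$. By induction, each row $w$ of $F_{t,u}$ satisfies
\begin{equation}\label{eq:rows}
E\|w\|_1\le r^{u-t+1},\qquad (E\|w\|_1^2)^{1/2}\le2^{-(u-t+1)} .
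\end{equation}

Let $h$ be a function of $O_0$ with $|h|\le1$, and let $t\in\{0,1\}$. Since $hF_{t,u}$ is a function of $\bar O_u$, Assumption \ref{as:time} lets us replace $X_{u+1}$ by $B^{(A_u)}X_u$ when taking the expectation of $h$ times \eqref{eq:unroll}. Using \eqref{eq:rows}, $e_{i-1}=2G\delta_i$ and $i\le H$,
\[
|E\{h(\tilde X_{tj}-X_{tj})\}|\le\frac{r}{1-r}e_{i-1}+q_*r^{H-1}\le\frac{\delta_i}{2}+\frac{\sigma2^{-H-3}}{G}\le\frac{3\delta_i}{4}.
\]
By \eqref{eq:unroll}, \eqref{eq:rows} and Minkowski's inequality, $E(\tilde X_{tj}^2)\le(L+4)^2$. At stage $0$ the bias is at most $q_*\le\delta_0/8$, and the same moment bound holds.

\emph{The probability of success.} By Chebyshev's inequality, each entry of a group average differs from its expectation by more than $\delta_i/4$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\exp(-N_i/8)$. There are $4p^2$ entries. Given that the earlier stages succeeded, stage $i$ therefore fails with probability at most $\alpha2^{-(I-i+1)}$. All stages succeed with probability at least $1-\alpha$.

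\emph{The rate.} On this event, $\|\hat\mu_0-E(X_0)\|_\infty\le2\delta_I\le e_I$, because the first row of $\Gamma_{00}+\Gamma_{10}$ is $E(X_0)^\T$. By the g-formula, $E\{X_\ell(\bar a)\}=B^{(a_{\ell-1})}\cdots B^{(a_0)}E(X_0)$. Replacing one factor at a time bounds the error of $\hat\mu_\ell(\bar a)$ by $(\ell+1)L^\ell e_I$.

Finally, for every value of $I$, $\sum_{i\le I}N_im_i\le K_14^Is_0^2\log(p/\alpha)$, where $K_1$ depends only on $(L,\sigma,\kappa)$. Thus $I$ is well defined if $n\ge K_1s_0^2\log(p/\alpha)$. Either $I=H$, in which case $e_I\le2^{-H}$, or $n<K_14^{I+1}s_0^2\log(p/\alpha)$, in which case $e_I\le K_1^{1/2}s_0\{\log(p/\alpha)/n\}^{1/2}$. This completes the proof.

\begin{thebibliography}{99}

\bibitem[Abreu et al.(1990)]{abreu1990}
Abreu, D., Pearce, D. and Stacchetti, E. (1990). Toward a theory of discounted repeated games with imperfect monitoring. \textit{Econometrica} 58, 1041--1063.

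\bibitem[Arpino et al.(2014)]{arpino2014}
Arpino, B., De Cao, E. and Peracchi, F. (2014). Using panel data for partial identification of human immunodeficiency virus prevalence when infection status is missing not at random. \textit{J. R. Statist. Soc.} A 177, 587--606.

\bibitem[Bickel et al.(2009)]{bickel2009}
Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \textit{Ann. Statist.} 37, 1705--1732.

\bibitem[Cand\`es and Tao(2007)]{candes2007}
Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \textit{Ann. Statist.} 35, 2313--2351.

\bibitem[D'Haultf{\oe}uille(2010)]{dhault2010}
D'Haultf{\oe}uille, X. (2010). A new instrumental method for dealing with endogenous selection. \textit{J. Econometrics} 154, 1--15.

\bibitem[D\'iaz(2026)]{diaz2026}
D\'iaz, I. (2026). Longitudinal causal inference under informative missingness using the self-censoring model. arXiv:2610.09234.

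\bibitem[Diggle et al.(2007)]{diggle2007}
Diggle, P., Farewell, D. and Henderson, R. (2007). Analysis of longitudinal data with drop-out: objectives, assumptions and a proposal. \textit{J. R. Statist. Soc.} C 56, 499--550.

\bibitem[Ding and Geng(2014)]{ding2014}
Ding, P. and Geng, Z. (2014). Identifiability of subgroup causal effects in randomized experiments with nonignorable missing covariates. \textit{Statist. Med.} 33, 1121--1133.

\bibitem[Horowitz and Manski(2000)]{horowitz2000}
Horowitz, J. L. and Manski, C. F. (2000). Nonparametric analysis of randomized experiments with missing covariate and outcome data. \textit{J. Am. Statist. Assoc.} 95, 77--84.

\bibitem[Kenward et al.(2003)]{kenward2003}
Kenward, M. G., Molenberghs, G. and Thijs, H. (2003). Pattern-mixture models with proper time dependence. \textit{Biometrika} 90, 53--71.

\bibitem[Li et al.(2023)]{li2023}
Li, Y., Miao, W., Shpitser, I. and Tchetgen Tchetgen, E. J. (2023). A self-censoring model for multivariate nonignorable nonmonotone missing data. \textit{Biometrics} 79, 3203--3214.

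\bibitem[Loh and Wainwright(2012)]{loh2012}
Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \textit{Ann. Statist.} 40, 1637--1664.

\bibitem[Ma et al.(2003)]{ma2003}
Ma, W.-Q., Geng, Z. and Hu, Y.-H. (2003). Identification of graphical models for nonignorable nonresponse of binary outcomes in longitudinal studies. \textit{J. Mult. Anal.} 87, 24--45.

\bibitem[Robins(1986)]{robins1986}
Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \textit{Math. Modelling} 7, 1393--1512.

\bibitem[Rosenbaum and Tsybakov(2010)]{rosenbaum2010}
Rosenbaum, M. and Tsybakov, A. B. (2010). Sparse recovery under matrix uncertainty. \textit{Ann. Statist.} 38, 2620--2651.

\bibitem[Shannon(1949)]{shannon1949}
Shannon, C. E. (1949). Communication theory of secrecy systems. \textit{Bell Syst. Tech. J.} 28, 656--715.

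\bibitem[Sun et al.(2023)]{sun2023}
Sun, J., Fu, B. and Su, L. (2023). Weighted Q-learning for optimal dynamic treatment regimes with nonignorable missing covariates. arXiv:2312.01735.

\bibitem[Wang et al.(2026)]{wang2026}
Wang, Y., Liu, Y. and Luo, S. (2026). Selecting among missingness models for sequential outcomes with nonignorable nonresponse. arXiv:2608.09026.

\bibitem[Yang et al.(2019)]{yang2019}
Yang, S., Wang, L. and Ding, P. (2019). Causal inference with confounders missing not at random. \textit{Biometrika} 106, 875--888.

\bibitem[Zuo and Yang(2026)]{zuo2026}
Zuo, S. and Yang, F. (2026). Identification and estimation of the conditional average treatment effect with nonignorable missing covariates, treatment, and outcome. arXiv:2602.19378.

\end{thebibliography}

\end{document}
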